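\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ed}{|\mathcal{E}|}
\newcommand{\Pt}{\Psi_{\rm tot}}

\begin{document}

\title{The Packet Threshold of One-Step Quantized Network Coding for Near Sparse Gaussian Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the number of packets needed by one-step Quantized Network Coding (QNC) is determined for $n$ Gaussian messages that are nearly $k$-sparse in an arbitrary orthonormal basis. For $\log^4n\le k\le n^{1-\eta}$, we give upper and lower bounds for $\ell_\infty$ recovery that match, up to a constant, in the sparsity, the number of edges, the accuracy and the signal to noise ratio $R$. When $R\to\infty$ and the network has enough edges, we obtain the sharp threshold $(1+o(1))(k+2k\log(n/k)/\log R)$. The encoder is the original one, with random signs as its coefficients. The decoder is not computationally efficient.
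\end{abstract}

\section{Introduction}
\label{sec:intro}

Network coding \cite{ACLY} lets the nodes of a sensor network compress correlated readings without knowing how they are correlated. Nabaee and Labeau \cite{NL} introduced \textit{one-step QNC}, in which each node forms one randomly signed sum of its own message and those of its neighbors, and $m$ of these sums are routed to a gateway. For $n$ nodes, $\Ed$ random edges and nearly $k$-sparse messages, their main theorem gives normalized $\ell_\infty$ error $\mu$, with probability $1-n^{-\gamma}$, from
\begin{equation}\label{eq:old}
m=O\Big(\frac{1+\gamma}{\mu^2}\,\frac{k^3n^2\log(kn^\gamma)}{n+\Ed}\,\log n\Big)
\end{equation}
packets. Their argument rests on \cite{WGR,BSB} and treats the energy ratio $R$ between large and small coefficients as bounded below. For bounded, exactly sparse messages they later obtained a bound proportional to $kn^2\log n/(n+\Ed)$ \cite{NL2}.

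Sharper results are known for other measurement matrices. For dense Gaussian matrices, Wu and Verd\'u \cite{WV} found the threshold $k$ for stable recovery at linear sparsity, and Reeves, Xu and Zadik \cite{RXZ} found the threshold $2k\log(n/k)/\log(1+R)$ for binary signals. Price and Woodruff \cite{PW} determined the dependence on the signal to noise ratio up to a factor $O(\log^*k)$ for designed matrices. Sparse matrices with Gaussian nonzero entries are treated in \cite{WWR,CG}. For $0/1$ matrices of density $p$, Abdalla \cite{Ab} showed that $O(k\log(n/k)+p^{-1}\log n)$ rows suffice for $\ell_1$ recovery. The results of \cite{WWR,CG,Ab} concern signals that are sparse in the standard basis.

Here we replace (\ref{eq:old}), in every basis, by
\[
(1+\eta)\Big(k+\frac{2k\log(n/k)}{\log(2+R)}\Big)+C_{\eta,\gamma}\Big(\frac{n^2}{n+\Ed}+\frac{k}{\mu^2R}\Big)\log n,
\]
and prove a matching converse. The main difficulty is to go below $k\log(n/k)$ packets. Each packet must then reject all but about a fraction $R^{-1/2}$ of the wrong candidates. A sparse row of signs cannot do this for a candidate whose error is sparse, or close to a lattice, in the node domain. We show that such candidates have few possible supports, whatever the basis.

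Section~\ref{sec:model} fixes the model. Section~\ref{sec:qnc} recalls the scheme and proves the recovery guarantee. Section~\ref{sec:conv} proves the converse, and section~\ref{sec:concl} concludes.

\section{Problem Description and Notation}
\label{sec:model}

The network has nodes $1,\dots,n$ and $\Ed$ directed edges, drawn uniformly from the ordered pairs of distinct nodes. They may be drawn with or without replacement. We assume $p=\Ed/(n(n-1))\in(0,1]$.

Node $v$ holds $X_v$, where $\underline X=\phi\underline S$ and $\phi$ is a fixed orthonormal matrix. The $S_j$ are independent, with law $\mathcal N(0,\sigma_s^2)$ with probability $k/n$ and $\mathcal N(0,\sigma_z^2)$ otherwise. Put
\[
R=\frac{k\sigma_s^2}{n\sigma_z^2}\in(0,\infty].
\]
Throughout, $\gamma>0$ and $0<\eta\le1/2$ are fixed, $n$ is large in terms of them, and
\begin{equation}\label{eq:range}
\log^4n\le k\le n^{1-\eta},\qquad 0<\mu\le1,\qquad\sigma_z^2\le\sigma_s^2/2 .
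\end{equation}
Positive constants $C,c$ depend at most on $\eta,\gamma$ and may change from line to line. An event is \textit{negligible} if it has probability $O(e^{-c\log^2n})$. A union of $n^C$ such events is negligible.

In proofs we do not underline vectors. We write $\|\cdot\|$ for the Euclidean or operator norm, and $g$ for a standard Gaussian scalar or vector. The columns of $\phi$ are $\phi_j$. Those indexed by $L$ form $\phi_L$, whose $v$th row is $\phi_{v,L}$. The vector $w_M$ is $w$ with its entries outside $M$ set to zero. The sine acts entrywise, so $w\mapsto\|\sin w\|$ is even, subadditive and at most $\|w\|$.

\section{One-Step Quantized Network Coding}
\label{sec:qnc}

Apart from quantization, node $v$ computes
\[
P_v=\alpha_vX_v+\sum_{e:\,head(e)=v}\beta_{v,e}X_{tail(e)},
\]
with independent coefficients uniform on $\{-\kappa,+\kappa\}$. A fixed set of $m$ nodes, the \textit{senders}, forward their sums.\footnote{In \cite{NL} each node forwards with probability $m/n$. Conditioning on the senders, of which there are $(1+o(1))m$ outside a negligible event, reduces this to our setting.} The gateway knows $\phi$, the parameters and the resulting $m\times n$ matrix $\Pt$. It receives
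\[
\underline Z=\Pt\underline X+\underline N.
\]
Theorem~3.1 of \cite{NL} has $\underline N=0$. We allow independent symmetric $N_i$ of variance at most $\kappa^2np\sigma_z^2$, independent of everything else. Define
\[
m_0=k+\frac{2k\log(n/k)}{\log(2+R)},\qquad
m_*=m_*(\mu)=\Big(\frac{n^2}{n+\Ed}+\frac{k}{\mu^2R}\Big)\log n .
\]

\begin{theorem}\label{th:main}
Assume (\ref{eq:range}). For every orthonormal $\phi$ and every $\kappa>0$, if
\[
(1+\eta)m_0+Cm_*\le m\le n,
\]
then $\underline Z$ can be decoded to $\underline{\hat X}$ such that
\begin{equation}\label{eq:goal}
\PP\big(\|\underline X-\underline{\hat X}\|_\infty\le\mu\sigma_s\big)>1-n^{-\gamma}.
\end{equation}
\end{theorem}

The decoder has two stages. The first finds a typical sparse vector that fits most packets, and we show that it predicts a fresh packet with probability bounded below. The second corrects each coordinate by a median.

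\subsection{Preliminary Estimates}

Rescale so that $\kappa=1$ and $\sigma_s^2-\sigma_z^2=1$, which gives $1\le\sigma_s^2\le2$. Then
\[
X=\phi U+W,\qquad U_j=Q_jg_j,\qquad W\sim\mathcal N(0,\sigma_z^2I),
\]
where the $Q_j$ are Bernoulli$(k/n)$ and all these variables are independent. Put $k_+=k+k/\log n$.

We work in the \textit{independent model}, in which each ordered pair independently carries a Poisson$(p)$ number of edges, or a Bernoulli$(p)$ number in the case without replacement. Conditioning on the total being $\Ed$ gives the true model, and this event has probability at least $n^{-2}$. It therefore suffices to obtain failure probability $O(n^{-\gamma-3})$.

The rows $a_i$ of $\Pt$ now have independent symmetric entries. The entry at the sender is $\pm1$. The others satisfy $\EE a_{iv}^2=p$ and $\PP(|a_{iv}|=1)\ge p/3$. Since $1-|\cos y|\ge\frac12\sin^2y$,
\begin{equation}\label{eq:cf}
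|\EE e^{\mathrm i\langle a_i,y\rangle}|\le\exp(-\tfrac p6\|\sin y\|^2).
\end{equation}
For a tolerance $\lambda>0$, define
\[
\pi(w)=\max_i\PP(|\langle a_i,w\rangle|\le2\lambda).
\]
Let $b$ have independent entries, each equal to twice a sum of Poisson$(p/24)$ many random signs. Its characteristic function is $\exp(-\frac p{12}\|\sin y\|^2)$. With $t\sim\mathcal N(0,1)$, put
\[
F_\lambda(w)=\EE_t\exp\big(-\tfrac p{12}\|\sin(tw/\lambda)\|^2\big)=\EE_b\exp\big(-\langle b,w\rangle^2/2\lambda^2\big).
\]
Both $\pi$ and $F_\lambda$ increase with $\lambda$.

Parts (a) and (b) below follow Esseen's proof of the Kolmogorov--Rogozin inequality \cite{Es}. Part (c) measures the vectors with poor anti-concentration by making the vector random, in the spirit of \cite{Ti}. The constants in the next two lemmas are absolute.

\begin{lemma}\label{lem:sb}
Let $0<\rho\le1$.
\begin{itemize}
\item[(a)] If $\lambda'\ge\lambda$ and $\|y-w_M\|\le\lambda'/\sqrt p$ for some $M$, then $\pi(w)\le10F_{\lambda'}(y)$.
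\item[(b)] If $F_\lambda(w)\ge\rho$, then $\sum_v\min(w_v^2/\lambda^2,1)\le C/(p\rho^2)$.
\item[(c)] Let $B$ have $n$ rows, $\|B\|\le1$ and $\|B\|_F^2\ge r+\ell$, where $r$ is a positive integer and $p\ell\ge C\log(2/\rho)$. For every fixed $z$,
\[
\PP\big(F_\lambda(Bg+z)\ge\rho\big)\le\Big(\frac{C\lambda}{\rho\sqrt{p\ell}}\Big)^r.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The indicator of $|s|\le2\lambda$ is at most $e^2e^{-s^2/2\lambda'^2}$. Also,
\[
\|\sin(tw/\lambda')\|^2\ge\tfrac12\|\sin(ty/\lambda')\|^2-t^2/p .
\]
Hence, by (\ref{eq:cf}),
\[
\pi(w)\le e^2\,\EE_te^{t^2/6-\frac p{12}\|\sin(ty/\lambda')\|^2}
=e^2\sqrt{3/2}\,F_{\lambda'\sqrt{2/3}}(y)\le10F_{\lambda'}(y).
\]

(b) Summing over periods gives $\EE_te^{-s\sin^2(ty)}\le Cs^{-1/2}(1+1/|y|)$. Put $\omega_v=\min(w_v^2/\lambda^2,1)$ and $\Omega=\sum_v\omega_v$. By convexity,
\[
F_\lambda(w)\le\sum_{v:\,\omega_v>0}\frac{\omega_v}\Omega\,\EE_t\exp\Big(-\frac{p\Omega}{12\omega_v}\sin^2(tw_v/\lambda)\Big)\le\frac C{\sqrt{p\Omega}} .
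\]

(c) First let $G$ have $n$ columns $G_v$, with $\|G\|\le1$ and $\|G\|_F^2\ge\ell$. The function $\|\sin(G^Tg)\|$ is $1$-Lipschitz, with second moment $\frac12\sum_v(1-e^{-2\|G_v\|^2})\ge0.4\ell$. By Gaussian concentration it exceeds $\sqrt\ell/2$ with probability at least $1-Ce^{-c\ell}$. Thus
\[
\EE_be^{-\|Gb\|^2/2}=\EE_ge^{-\frac p{12}\|\sin(G^Tg)\|^2}\le Ce^{-cp\ell},
\]
and Markov's inequality gives $\PP(\|Gb\|^2<cp\ell)\le\rho/2$.

Take independent copies $b_1,\dots,b_r$ of $b$. Let $d_i$ be the distance from $B^Tb_i$ to the span of $B^Tb_1,\dots,B^Tb_{i-1}$. Given the earlier copies, $d_i=\|Gb_i\|$ for a matrix $G$ as above. Set
\[
Y=\prod_{i\le r}\mathbf 1\{d_i^2\ge cp\ell\}\exp\big(-\langle b_i,Bg+z\rangle^2/2\lambda^2\big).
\]
If $F_\lambda(Bg+z)\ge\rho$, successive conditioning gives $\EE_bY\ge(\rho/2)^r$. For fixed $b_i$, Gram--Schmidt orthogonalization and the scalar bound $\EE e^{-(dg+s)^2/2\lambda^2}\le\lambda/d$ give $\EE_gY\le(\lambda/\sqrt{cp\ell})^r$. Markov's inequality finishes the proof.
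\end{proof}

The next lemma is the Vapnik--Chervonenkis double sampling argument with a large second sample, as in \cite{KPW}.

\begin{lemma}\label{lem:ghost}
Let $\mathcal A$ be an affine subspace of dimension at most $k_+$, let $k_+\le m'\le m_1$, and let $0<\rho<1$. The probability that some $w\in\mathcal A$ with $\pi(w)\le\rho$ satisfies $|\langle a_i,w\rangle|\le2\lambda$ for at least $m'$ indices $i\le m_1$ is at most $C^{m_1}\rho^{m'-k_+}$.
\end{lemma}

\begin{proof}
Draw $s=\lceil1/\rho\rceil$ independent copies of each row, and choose the actual row uniformly among them. Call a copy $a$ a hit for $w$ if $|\langle a,w\rangle|\le2\lambda$. Given the actual rows and a witness $w$, the unused copies contain at most $m_1$ hits in expectation. With probability at least $1/2$, there are then at most $3m_1$ hits in all.

Now fix all the copies. They define $2m_1s$ affine inequalities on $\mathcal A$, so there are at most $(Cm_1s/k_+)^{k_+}\le C^{m_1}s^{k_+}$ possible sets of hits. A given set of size at most $3m_1$ contains at least $m'$ actual rows with probability at most $2^{3m_1}s^{-m'}$. A union bound proves the claim.
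\end{proof}

\subsection{Counting the Competing Supports}

We sort the candidates by their small ball probability, as is done in the study of random matrix invertibility \cite{RV}. The following count is the main step. Put $\delta=\eta/20$.

\begin{lemma}\label{lem:count}
For every sufficiently large integer constant $C_0$ the following holds. Suppose that
\[
\delta k\log n\le H\le k\log(n/k),\quad D\ge\delta k,\quad pD\ge C_0\log n,\quad\Lambda:=H/D\ge C_0,
\]
and that $\lambda\le\epsilon\sqrt{pk}$, where $\epsilon=e^{-(1+2\delta)\Lambda}$. There is a set $\mathcal T$ of $k_+$-sparse vectors, with $\{U\notin\mathcal T\}$ negligible, that has this property. For each $x\in\mathcal T$ and each integer $u\in[C_0,(1+\delta)\Lambda+1]$, the vectors $x'\in\mathcal T$ with
\begin{equation}\label{eq:comp}
\pi(\phi(x'-x))\ge e^{-u}
\end{equation}
have at most $e^{uD/2}$ different supports.
\end{lemma}

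\begin{proof}
By monotonicity we may assume $\lambda=\epsilon\sqrt{pk}$. The hypotheses give $\Lambda\le\delta^{-1}\log(n/k)$ and $pk\ge1$. We choose a small $\beta\le\delta/4$ in Step~2, then put $\zeta=\beta\delta/10$, and choose $C_0$ last. The constants $C,C_1,C_2,C_3$ below depend only on $\delta$.

Call $x$, with support $T$, \textit{regular} if
\begin{itemize}
\item $\big||T|-k\big|\le k/\log n$, $\|x\|\le2\sqrt k$ and $\|\phi x\|_4^4\le16k$;
\item $|(\phi x)_v|\le\|\phi_{v,T}\|\log n$ for all $v$;
\item at most $\zeta k$ nonzero entries of $x$ have modulus at most $\zeta$.
\end{itemize}
By Chernoff bounds and Gaussian concentration, $U$ is regular outside a negligible event. For the $\ell_4$ condition, note that given $T$, the norm $\|\phi_Tg\|_4$ is $1$-Lipschitz with fourth moment $3\sum_v\|\phi_{v,T}\|^4\le3|T|$.

The set $\mathcal T$ consists of the regular vectors that satisfy (P1)--(P4) below for all the parameter values considered.\footnote{The exceptional sets are built from projections of Borel sets and are Lebesgue measurable. Replacing $\mathcal T$ by a compact subset of almost the same probability allows a measurable decoder.} We call $x'$ in (\ref{eq:comp}) a \textit{competitor}, write $T'$ for its support, and put $w=\phi(x'-x)$.

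\medskip\noindent\textit{Step 1: if $u\le\beta\Lambda$, most of $T'$ lies in a small set determined by $T$.}
Let $\ell$ be the largest multiple of $16$ not exceeding $uD/(8\log n)$, and put
\[
\bar u=u+30\log\log n,\qquad\theta=e^{-\bar u},\qquad\lambda_u=e^{-u}\Lambda^{-20}\sqrt{pk}.
\]
The hypotheses imply
\[
k/\Lambda\le\ell\le k,\quad p\ell\ge C_0u/9,\quad\theta^2\ge k/n,\quad\lambda_u\ge\max(\lambda,\theta\sqrt{pk}).
\]
A regular support has at most $(2e\Lambda)^\ell$ subsets of size $\ell$.

Let $M_j=\{v:|\phi_{vj}|>\theta\}$, so $|M_j|\le\theta^{-2}$, and let $M(L)=\bigcup_{j\in L}M_j$. Let $\psi$ be $\phi$ with all entries of modulus above $\theta$ set to zero. Call $j$ \textit{spread} if $\|\psi_j\|^2\ge1/2$, and \textit{localized} otherwise. Our first condition on a vector $x$ with support $T$ is the following.
\begin{itemize}
\item[(P1)] For each set $L\subset T$ of $\ell$ localized indices, $F_{\lambda_u}((\phi x)_{M(L)})<e^{-u}/10$.
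\end{itemize}
To check it for $x=U$, condition on $T$ and on the entries outside $L$. Let $B$ be $\phi_L$ with its rows outside $M(L)$ set to zero. Then $\|B\|\le1$ and $\|B\|_F^2\ge\ell/4+\ell/4$. Lemma~\ref{lem:sb}(c) bounds the failure probability by $(C\Lambda^{-19})^{\ell/4}$. The union over $L$ is negligible.

For a competitor, Lemma~\ref{lem:sb}(a),(b) give $\sum_v\min(w_v^2/\lambda_u^2,1)\le Ce^{2u}/p$. Split the entries of $w$ at modulus $\lambda_u$. Since $\|w\|\le4\sqrt k$ and $1/p\le k$, we get
\[
w\in\mathcal W:=\{h+z:\ \|h\|_1\le C_1e^uk,\ \|z\|\le C_1\Lambda^{-20}\sqrt k\}.
\]
Let $\mathcal K_L=\psi_L^T\mathcal W+[-\theta,\theta]^L$.
\begin{itemize}
\item[(P2)] For each set $L\subset T$ of $\ell$ spread indices, $\psi_L^T\phi x\notin\mathcal K_L$.
\end{itemize}
The sum $\sum_jQ_j\psi_{vj}^2$ has terms in $[0,\theta^2]$ and mean at most $k/n\le\theta^2$. Outside a negligible event it is at most $\theta^2\log^2n$ for all $v$. Condition on such a $T$ and on the entries outside $L$. The Gaussian width of $\mathcal K_L$ satisfies
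\[
\EE\sup_{y\in\mathcal K_L}\langle g,y\rangle\le C_1e^uk\theta\log^2n+C_1\Lambda^{-20}\sqrt{k\ell}+\theta\ell\le C\Lambda^{-19}\ell .
\]
The matrix $\psi_L^T\phi_L$ has trace at least $\ell/2$ and squared Frobenius norm at most $\ell$. By Cauchy--Schwarz, at least $r=\ell/16$ of its singular values are at least $1/4$. Project onto the span of $r$ corresponding left singular vectors. The projection of $\psi_L^T\phi U$ has density at most $2^r$. Urysohn's inequality \cite{Pi} says that a convex body in $\mathbb R^r$ of Gaussian width $\omega$ has volume at most $(C\omega/r)^r$, and projecting does not increase the width. So (P2) fails for $L$ with probability at most $(C\Lambda^{-19})^{\ell/16}$. The union over $L$ is again negligible.

Define
\[
\Gamma=T\cup\{j:\ \|\phi_{v,T}\|>\theta^3\text{ for some }v\in M_j\}.
\]
At most $2k\theta^{-6}$ nodes have $\|\phi_{v,T}\|>\theta^3$, and each lies in at most $\theta^{-2}$ sets $M_j$. Hence $|\Gamma|\le4k\theta^{-8}$. We claim that every competitor satisfies
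\begin{equation}\label{eq:far}
|T'\setminus\Gamma|<2\ell .
\end{equation}
Otherwise $T'\setminus\Gamma$ contains a set $L$ of $\ell$ indices of the same type. By regularity, $|(\phi x)_v|\le\theta^2$ on $M(L)$. If the indices are localized, then
\[
\|(\phi x')_{M(L)}-w_{M(L)}\|\le\theta\sqrt\ell\le\lambda_u/\sqrt p,
\]
and Lemma~\ref{lem:sb}(a) contradicts (P1) for $x'$. If they are spread, then $x_j=0$ for $j\in L$ gives
\[
|\langle\psi_j,\phi x\rangle|=\Big|\sum_{v\in M_j}\phi_{vj}(\phi x)_v\Big|\le\theta .
\]
Thus $\psi_L^T\phi x'=\psi_L^Tw+\psi_L^T\phi x\in\mathcal K_L$, contradicting (P2) for $x'$.

\medskip\noindent\textit{Step 2: the count for $u\le\beta\Lambda$.}
Let $\mathcal F$ be the family of sets $T'$ of size at most $k_+$ that satisfy (\ref{eq:far}). It depends on $x$ only through $T$, and $|\mathcal F|\le e^{Ck\bar u}n^{2\ell}\le e^{C\bar uD}$. Put $\ell'=\lceil C_2\bar uD/\Lambda\rceil$ with $C_2\ge1/\delta$. Then $\ell'\ge k/\Lambda$ and $p\ell'\ge C_0u$.
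\begin{itemize}
\item[(P3)] No regular $x'$ with support $T'\in\mathcal F$ and $|T\setminus T'|\ge2\ell'$ satisfies (\ref{eq:comp}).
\end{itemize}
To check this for $x=U$, fix $T$ and $T'$. Let $V=T\cup T'$, $d=|V|\le3k$, and
\[
\mathcal S=\{y\in\mathbb R^V:\ \|y\|\le4\sqrt k,\ \pi(\phi_Vy)\ge e^{-u}\}.
\]
By Lemma~\ref{lem:sb}(a), and part (c) with $B=\phi_V$ and $r=d-\ell'$, the $\epsilon\sqrt k$-neighborhood of $\mathcal S$ has Gaussian measure at most
\[
\big(Ce^u\epsilon\sqrt{k/\ell'}\big)^{d-\ell'}\le e^{Ck\bar u}\epsilon^{d-\ell'} .
\]
A ball of radius $\epsilon\sqrt k$ centered in $\mathcal S$ has measure at least $e^{-Ck}\epsilon^d$. So $\mathcal S$ is covered by $e^{Ck\bar u}\epsilon^{-\ell'}$ balls of radius $2\epsilon\sqrt k$.

If a regular $U$ violates (P3) with this $T'$, then $U-x'\in\mathcal S$. On $2\ell'$ fixed indices of $T\setminus T'$, the vector $U-x'$ equals $U$. This part of $U$ falls in the projection of a given ball with probability at most $(C\epsilon\sqrt{k/\ell'})^{2\ell'}\le e^{Ck}\epsilon^{2\ell'}$. Summing over the balls and over $\mathcal F$ gives $e^{C\bar uD}\epsilon^{\ell'}$. This is at most $e^{-D}$ for large $C_2$, hence negligible.

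By (P3) and regularity, a competitor has
\[
|T'\setminus T|\le s:=\min(2k,\,2\ell'+2k/\log n)\le\min(2k,\,C\bar uD/\Lambda).
\]
There are at most $2^{2k}\le e^{uD/8}$ choices for $T'\cap T$, and at most $n^{2\ell}\le e^{uD/4}$ for $T'\setminus\Gamma$. For the rest of $T'$ there are at most $(4ek\theta^{-8}/s)^s\le e^{C\bar us}$ choices. It remains to see that $C\bar us\le uD/8$.

If $u\ge\log\log n$, then $\bar u\le31u$, so $\bar us\le C\beta uD$. We fix $\beta$ small enough for this case. If $u<\log\log n$, take the geometric mean of the two bounds on $s$ and use $k/\Lambda\le D/(\delta\log n)$. This gives $\bar us\le CD\bar u^{3/2}/\sqrt{\log n}=o(D)$.

\medskip\noindent\textit{Step 3: if $u>\beta\Lambda$, a distant competitor is close to $x$ modulo a lattice.}
Now $e^{uD/2}\ge n^{5\zeta k}$, so it suffices to find at most $n^{5\zeta k}$ supports. At most $n^{3\zeta k}$ regular supports have $|T'\setminus T|\le2\zeta k$.

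Any two regular vectors $x,x'$ with $|T'\setminus T|>2\zeta k$ have $\|w\|^2\ge\zeta^3k$ and $\|w\|_4^4\le256k$. From $\sin^2y\ge y^2-y^4/3$ we obtain
\begin{equation}\label{eq:local}
\|\sin(t\phi(x'-x))\|^2\ge t^2\zeta^3k/2\qquad\text{for }|t|\le t_0:=\zeta^{3/2}/14 .
\end{equation}
If $x'$ is also a competitor, then
\[
\frac{e^{-u}}{10}\le F_\lambda(w)=\int\frac\lambda{\sqrt{2\pi}}\,e^{-\lambda^2t^2/2}\,e^{-\frac p{12}\|\sin(tw)\|^2}\,dt .
\]
The range $|t|\le t_0$ contributes at most $\epsilon\sqrt{12/\zeta^3}$. This is below $e^{-u}/40$, because $\epsilon\le e^{1-\delta\Lambda}e^{-u}$. The range $|t|>n/\lambda$ also contributes less than $e^{-u}/40$. So some $t\in[t_0,n/\lambda]$ has
\[
\|\sin(tw)\|^2\le12(u+3)/p\le24k/C_0 .
\]
Note that $n/\lambda\le n^{3/\delta}$. After rounding $t$ to the grid $(t_0+n^{-1}\mathbb Z)\cap[t_0,n^{3/\delta}]$, we have
\begin{equation}\label{eq:near}
d_t(x,x'):=\|\sin(t\phi(x'-x))\|\le5\sqrt{k/C_0}.
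\end{equation}

\medskip\noindent\textit{Step 4: few supports are close to $x$ modulo a lattice.}
Fix $t$ in the grid. The pseudometric $d_t$ is translation invariant, and $d_t(x,x')\le t\|x-x'\|$. Take a Euclidean $1/t$-net of the regular vectors with at most $n^{C_3k}$ points. Let $V(y,r)$ count its points within $d_t$-distance $r$ of $y$. Put
\[
J=\lceil C_3/\zeta\rceil,\quad K=200\zeta^{-3/2},\quad r_i=t_0K^{i-J}\sqrt k,\quad s_i=\frac{r_{i+1}}{12\sqrt k},
\]
and take $C_0$ so large that the right side of (\ref{eq:near}) is at most $r_0$. For $0\le i<J$ we have $s_i\le t_0$. Define
\[
\mathcal D_i=\{y\text{ regular}:\ V(y,r_{i+1})\le n^{\zeta k}V(y,r_i)\}.
\]
Every regular $y$ lies in some $\mathcal D_i$, since $V(y,r_0)\ge1$ and $V(y,r_J)\le n^{C_3k}$.
\begin{itemize}
\item[(P4)] Whenever $x\in\mathcal D_i$, there is a regular $\xi$ with the same support as $x$ such that $x+(s_i/t)\xi\in\mathcal D_i$. We call this point a \textit{partner} of $x$.
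\end{itemize}
Let $\mathcal B$ be the set of points of $\mathcal D_i$ without a partner. Put $h=s_i/(\sqrt2t)$. For independent Gaussian vectors $g^0,g^1,g^2$, let
\[
U^a_j=Q_j\big(\sqrt{1-h^2}\,g^0_j+hg^a_j\big),\qquad a=1,2 .
\]
Both $U^a$ have the law of $U$, and they are independent and identically distributed given $Q,g^0$. Moreover $U^2=U^1+(s_i/t)\xi$, where $\xi$ also has the law of $U$. By Jensen's inequality,
\[
\PP(U\in\mathcal B)^2\le\PP(U^1,U^2\in\mathcal B)\le\PP(\xi\text{ is not regular}).
\]
So $U$ satisfies (P4) for all $t,i$ outside a negligible event.

The partner of any $x'\in\mathcal D_i$ with $d_t(x,x')\le r_0$ lies within $r_0+2s_i\sqrt k\le r_{i+1}/3$ of $x$. Among the points of $\mathcal D_i$ within this distance of $x$, choose a maximal set $\mathcal Y$ with pairwise distances above $2r_i$. The $r_i$-balls around its points are disjoint, and all lie in the $r_{i+1}$-ball around any one of them. Taking the $y\in\mathcal Y$ with the least $V(y,r_i)$ shows that $|\mathcal Y|\le n^{\zeta k}$.

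Assign each such $x'\in\mathcal T$ to a point of $\mathcal Y$ within $2r_i$ of its partner. If $x',x''$ are assigned to the same point, their vectors $\xi',\xi''$ satisfy
\[
\|\sin(s_i\phi(\xi'-\xi''))\|\le4r_i+2r_0\le72s_i\sqrt k/K<s_i\sqrt{\zeta^3k/2}.
\]
Apply (\ref{eq:local}) to $\xi',\xi''$, whose supports $T',T''$ are those of $x',x''$. It gives $|T'\setminus T''|\le2\zeta k$. So each class has at most $n^{3\zeta k}$ supports. Summing over $t$, $i$ and $\mathcal Y$, the total is at most $n^{3\zeta k}+n^CJn^{4\zeta k}\le n^{5\zeta k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Put $\nu^2=k\sigma_s^2/R$ and $\lambda=\nu\sqrt{8p/\delta}$. We use only $n\sigma_z^2\le\nu^2$, so $R=\infty$ may be replaced by a large finite value. With $H=k\log(n/k)$, split the packets into two groups of sizes
\begin{equation}\label{eq:split}
m_1\ge(1+\eta)\Big(k+\frac{2H}{\log(2+R)}\Big)+C'm_*,\qquad m_2\ge C'm_*,
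\end{equation}
where the constant $C'$ is chosen last. Since $m\le n$, we have $\Ed\ge n$, hence $pm_*\ge\frac12\log n$ and $np\ge C'\log n$. Therefore, with probability $1-O(n^{-\gamma-3})$,
\[
\|W\|^2\le2\nu^2,\qquad\|W\|_\infty^2\le p\nu^2 .
\]

\medskip\noindent\textit{First stage.}
Let $D=(1-2\delta)m_1-k_+$ and $\Lambda=H/D$. By (\ref{eq:split}),
\[
D\ge\delta k,\quad m_1\le3D/\delta,\quad pD\ge C_0\log n,\quad2(1+17\delta)\Lambda\le\log(2+R).
\]
If $\Lambda\ge C_0$, then $\lambda/\sqrt{pk}\le4/\sqrt{\delta R}\le e^{-(1+2\delta)\Lambda}$, and we take $\mathcal T$ from Lemma~\ref{lem:count}. Otherwise let $\mathcal T$ be the set of all $k_+$-sparse vectors. Condition on $W$ as above and on $U\in\mathcal T$.

The decoder picks any $x'\in\mathcal T$ with $|Z_i-\langle a_i,\phi x'\rangle|\le\lambda$ for at least $(1-\delta)m_1$ packets of the first group. Each $\langle a_i,W\rangle+N_i$ has second moment at most $4p\nu^2=\delta\lambda^2/2$. By the Chebyshev and Chernoff bounds, $U$ itself qualifies outside a negligible event. Then $w=\phi(x'-U)$ has $|\langle a_i,w\rangle|\le2\lambda$ for at least $(1-2\delta)m_1$ rows.

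By Lemma~\ref{lem:ghost}, a given support contains such an $x'$ with $\pi(w)\le\rho$ with probability at most $e^{C_4D}\rho^D$, where $C_4$ depends only on $\delta$. There are at most $(en/k_+)^{k_+}\le e^{H+3k}$ supports. So, apart from the failures already counted,
\begin{equation}\label{eq:union}
\PP(\pi(w)\le\rho)\le e^{(\Lambda+3/\delta+C_4)D}\rho^D .
\end{equation}
If $\Lambda<C_0$, this is at most $e^{-D}$ for a small constant $\rho$.

If $\Lambda\ge C_0$ and $C_0$ is large, (\ref{eq:union}) is at most $e^{-D}$ for $\rho=e^{-u_1}$, where $u_1=\lceil(1+\delta)\Lambda\rceil$. For each integer $C_0\le u\le u_1$, Lemma~\ref{lem:count} bounds the probability of $e^{-u}\le\pi(w)<e^{1-u}$ by
\[
e^{uD/2}\,e^{C_4D}\,e^{(1-u)D}\le e^{-D}.
\]

In both cases $\pi(w)\ge c$ outside a negligible event. By Lemma~\ref{lem:sb}(a),(b), the residual $\Delta=X-\phi x'=W-w$ then satisfies
\begin{equation}\label{eq:res}
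\sum_v\min(\Delta_v^2/\lambda^2,1)\le C/p,
\end{equation}
with $C$ independent of $C'$.

\medskip\noindent\textit{Second stage.}
This is the Count-Sketch median \cite{CCF}, analyzed through the symmetry of the errors as in \cite{MP}. Condition on $\Delta$, which is independent of the second group. Entries away from the sender satisfy
\begin{equation}\label{eq:ent}
\PP(a_{iv}=0)\ge e^{-3p},\qquad p/4\le\PP(|a_{iv}|=1)\le p,\qquad\EE a_{iv}^2\le p,
\end{equation}
unless edges are drawn without replacement and $p>1/2$. In that case replace the packets by half-sums of disjoint pairs. This halves $m_2$, gives each row two senders, and restores (\ref{eq:ent}).

Fix $v$, and discard any row of which it is a sender. For each remaining row put
\[
e_i=\sum_{v'\ne v}a_{iv'}\Delta_{v'}+N_i .
\]
This is symmetric and independent of $a_{iv}$. Call $v'$ heavy if $|\Delta_{v'}|>\lambda$. By (\ref{eq:res}) there are at most $C/p$ heavy nodes, so at least $m_2/2$ rows have no heavy sender. Such a row vanishes at all heavy nodes other than $v$ with probability at least $c$. The remaining terms of $e_i$ are independent of this event, and their sum has second moment at most $C\lambda^2$. Hence $\PP(|e_i|\le C_5\lambda)\ge c$ for these rows, for a constant $C_5$.

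Let the $\chi_i$ be independent and uniform on $[-2C_5\lambda,2C_5\lambda]$. Let $\hat\Delta_v$ be the median, over the rows with $|a_{iv}|=1$, of
\[
a_{iv}\big(Z_i-\langle a_i,\phi x'\rangle\big)+\chi_i=\Delta_v+a_{iv}e_i+\chi_i .
\]
For $0<y\le C_5\lambda$, consider the independent variables
\[
Y_i=\mathbf 1\{|a_{iv}|=1\}\,\mathrm{sign}(y-a_{iv}e_i-\chi_i).
\]
By symmetry, $\EE Y_i=\PP(|a_{iv}|=1)\PP(|e_i+\chi_i|\le y)$. This is nonnegative, and at least $cpy/\lambda$ for $m_2/2$ of the rows. Also $\EE Y_i^2\le p$. If the median is undefined or exceeds $\Delta_v+y$, then $\sum_iY_i\le0$. Bernstein's inequality, applied to both tails, gives
\[
\PP(|\hat\Delta_v-\Delta_v|>y)\le2\exp(-cm_2py^2/\lambda^2).
\]
Take $y=\min(C_5\lambda,\mu\sigma_s)$. Then $m_2py^2/\lambda^2\ge cm_2\min(p,\mu^2R/k)\ge cC'\log n$. For large $C'$, a union bound over $v$ shows that $\hat X=\phi x'+\hat\Delta$ fails with probability $O(n^{-\gamma-3})$. \qed

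\section{Converse Results}
\label{sec:conv}

The standard basis already forces every term of Theorem~\ref{th:main}. The proof uses the zero column obstruction, as in \cite{Ab}, and the capacity of the Gaussian channel, as in \cite{PW}.

\begin{theorem}\label{th:conv}
Assume (\ref{eq:range}), $\phi=I$ and $\underline N=0$. If some decoder attains (\ref{eq:goal}) from $m$ packets, then
\[
m\ge c\min(n,\,m_0+m_*).
\]
If in addition $m_0\ge Cm_*$, then $m\ge(1-\eta)m_0$.
\end{theorem}

\begin{proof}
We may assume $m\le n/4$. Keep the normalization of section~\ref{sec:qnc}, work in the true model, and let $T$ be the support of $U$. Given $\Pt,Z,T$, the vector $X$ is Gaussian. A coordinate with conditional variance $\tau^2$ causes failure with probability at least $c\exp(-\mu^2\sigma_s^2/\tau^2)$.

\medskip\noindent\textit{Dimension.}
Reveal also the messages outside $T$. The conditional covariance on $T$ is $\sigma_s^2$ times a projection of rank at least $|T|-m$. If $m<(1-\eta/2)k$, then with probability $1-o(1)$ some coordinate has variance at least $\eta\sigma_s^2/4$. Hence
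\begin{equation}\label{eq:dim}
m\ge(1-\eta/2)k .
\end{equation}

\noindent\textit{Edges.}
With probability $1-o(1)$, $T$ contains a node that is not a sender. For $p\le1/4$, the first such node has no edge to a sender with probability at least $e^{-4mp}$. Its message is then unobserved. Hence $m\ge c\log n/p$. For $p>1/4$ this follows from (\ref{eq:dim}).

\medskip\noindent\textit{Accuracy.}
Suppose $\sigma_z>0$, and let $P$ project onto the row space of $\Pt$. At least $n/2$ indices have $P_{jj}\le2m/n\le1/2$, and with probability $1-o(1)$ one of them lies in $T$. The $j$th column $y$ of $I-P$ lies in $\ker\Pt$, with $1/2\le y_j\le1$ and $\sum_{i\ne j}y_i^2\le2m/n$. If $\Sigma$ is the covariance of $X$ given $T$, the conditional variance of $X_j$ is at least
\[
\frac{y_j^2}{y^T\Sigma^{-1}y}\ge\frac{\sigma_s^2}{4(1+2mR/k)} .
\]
Hence $m\ge ck\log n/(\mu^2R)$.

\medskip\noindent\textit{Information.}
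Let $R<\infty$ and $R^{-1/2}\le\mu'\le1$. Consider any decoder that has accuracy $\mu'\sigma_s$ with probability $1-o(1)$ from $\tilde m$ packets. With probability $1-o(1)$ we have $\|W\|_\infty=o(\mu')$, and so the following event occurs: $\|U-\hat X\|_\infty\le2\mu'$, and $\hat X$ has at least
\[
k'=(1-o(1))\,k\,\PP(|g|>4\mu')
\]
entries of modulus above $2\mu'$. If $U$ and $\hat X$ were independent, this event would have probability at most $(2\mu'k/n)^{k'}$. On the other hand, orthonormalizing the rows gives $I(U;Z\mid\Pt)\le\frac{\tilde m}2\log(1+R)$. The data processing inequality yields
\begin{equation}\label{eq:info}
\frac{\tilde m}2\log(1+R)\ge(1-o(1))\,\PP(|g|>4\mu')\,k\log\frac n{2\mu'k}.
\end{equation}
Taking $\mu'=1$ gives $m\ge c(m_0-k)$ for $R\ge1$. For $R<1$ this follows from the accuracy bound. The first claim is proved.

\medskip\noindent\textit{The sharp constant.}
Suppose $m_0\ge Cm_*$ and $m<(1-\eta)m_0$. We turn the given decoder into one that violates (\ref{eq:info}). By (\ref{eq:dim}), $m_0-k\ge\eta m_0/2$, so $R<\infty$. Also $R\ge C/4$, because $m_0\le4k\log n$. Put
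\[
\eta_1=10^{-4}\eta,\qquad\mu'=R^{-(1-\eta_1)/2},\qquad H=0.999\,k\log(n/k).
\]
Then $k+2H/\log(2+R)\le(1-5\eta_1)m_0$. So (\ref{eq:split}) holds, with $\eta_1,\mu'$ in place of $\eta,\mu$, for
\[
m_1=\lceil(1-4\eta_1)m_0+C'm_*(\mu')\rceil\ge m,\qquad m_2=\lceil C'm_*(\mu')\rceil .
\]
Since $m_*(\mu')\le m_*(\mu)+kR^{-\eta_1}\log n$, taking $C$ large gives $m_1+m_2\le(1-3\eta_1)m_0$.

Run the given decoder on $m$ packets of the first group, and let $\hat T=\{j:|\hat X_j|>1.5\}$. When it succeeds, outside a negligible event,
\[
T_3:=\{j:|U_j|>3\}\subset\hat T\subset T,\qquad|T_3|\ge0.002k .
\]
Now run the two stages of section~\ref{sec:qnc}, admitting only supports that contain $\hat T$. The vector $U$ remains admissible. Every admissible support contains $T_3$, and so belongs to a family of at most $e^{H+3k}$ sets determined by $U$ alone. The count leading to (\ref{eq:union}) was the only place that required $H=k\log(n/k)$.

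Therefore the event that the given decoder succeeds and the new one misses accuracy $\mu'\sigma_s$ has probability $O(n^{-\gamma-3})$ in the independent model, and $o(1)$ in the true model. For large $R$, (\ref{eq:info}) now gives $m_1+m_2\ge(1-2\eta_1)m_0$, a contradiction.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:conv} together give the threshold. Let $m_{\rm opt}$ be the least $m$ for which (\ref{eq:goal}) is attainable for every $\phi$ with $\underline N=0$, and put $m_{\rm opt}=n$ if there is none.

\begin{theorem}\label{th:sharp}
Under (\ref{eq:range}),
\[
m_{\rm opt}=\Theta\Big(\min\Big\{n,\ k+\frac{k\log(n/k)}{\log(2+R)}+\frac{n^2\log n}{n+\Ed}+\frac{k\log n}{\mu^2R}\Big\}\Big).
\]
If $m_*=o(m_0)$, then
\[
m_{\rm opt}=(1+o(1))\Big(k+\frac{2k\log(n/k)}{\log R}\Big).
\]
In particular, this holds if $\mu$ is fixed, $R\to\infty$ and $k\Ed/(n^2\log n)\to\infty$.
\end{theorem}

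For $R\ge1$, the product of $k^3$ and $n^2/(n+\Ed)$ in (\ref{eq:old}) thus becomes a sum with $k$ to the first power. When $R$ grows polynomially in $n$ and $\mu$ is fixed, the factor $\log n$ on $k$ disappears as well. For example, take $k=\sqrt n$, $R=n$, $\Ed=n^{3/2}\log^2n$ and fixed $\mu$. Then (\ref{eq:old}) exceeds $n$, while the threshold is $(2+o(1))\sqrt n$.

\section{Conclusions}
\label{sec:concl}

The number of packets required by one-step QNC has been determined up to a constant factor throughout the range (\ref{eq:range}). It has been determined up to a factor $1+o(1)$ whenever connectivity and accuracy are not the bottleneck. The nodes need only random signs and no knowledge of the basis.

Three questions remain. The first decoding stage is an exhaustive search, whereas the estimator behind (\ref{eq:old}) runs in polynomial time, and we do not know how closely an efficient decoder can approach $m_0$. The best constant in front of $m_*$ is not determined. Finally, our noise model does not cover the signal dependent errors of deterministic quantizers.

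\end{document}
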